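# Auditing Fairness under Rationing: Point Identification despite Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of a scarce resource asks how often it reaches the people who would suffer without it. When decision makers use information that the auditor lacks, this treatment rate among the needy is normally only bounded, and for rare outcomes the assumption-free bounds are vacuous. We show that scarcity itself can resolve the problem. Suppose that $k$ of the $m$ patients in each batch are treated, in order of an unobserved priority that may depend arbitrarily on need. If at least two patients are treated and two are not, and the covariates satisfy a completeness condition, then decisions alone identify the joint law of the covariates and the hidden priority rank. The treatment rate among the needy is then point identified in two ways: from outcomes of the untreated, however priorities are set, or from pre-availability outcomes, if priority follows risk within each demographic group. No variation in supply is needed. The second conclusion fails when only one patient is treated or only one is left out. We also bound the confounding bias of any bounded risk model by an observable residual covariance. This gives finite-sample confidence intervals whose length, when the fitted class contains a model with zero residual covariance, has the optimal order $n^{-1/(2k+4)}$.

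## 1 INTRODUCTION

Drugs, intensive care beds and housing vouchers are scarce, and a basic question about any system that distributes them is whether need is met equally across demographic groups. Byun et al. (2024) study this question through the *treatment rate among the needy*, the probability of treatment for a person who would suffer an adverse event if left untreated. The difficulty is that decision makers see risk factors that never reach the auditor's records. A gap between groups may reflect bias, or it may reflect real differences in need.

Byun et al. use outcomes recorded before the resource became available to bound this rate under arbitrary confounding. In their Paxlovid study those bounds are vacuous, because death is much rarer than treatment. Their finding of inequity therefore rests on a sensitivity parameter that the analyst must supply. Better estimation cannot help, since the bounds are sharp when nothing is known about the allocation mechanism. The question behind their work, whether equal true risk brings equal access, remains out of reach.

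We use the fact that patients compete for a scarce resource. Consider three patients and one dose. If the dose is assigned by lottery, the outcomes of the two untreated patients are independent. If it goes to whoever is sickest, judged by signs that only the doctor sees, then both untreated patients lie below the same random cutoff and their outcomes are positively correlated. The auditor cannot see the doctor's information, but can see this correlation.

We first show that the correlation bounds the bias of any risk model (Theorem 1), and determine the best possible length of the resulting confidence intervals (Theorem 2). Our main result is that, with rich covariates, the hidden ranking can be recovered in distribution without observing any outcome (Theorem 3). Pre-availability outcomes then reveal how risky a member of each group must be to reach a given rank, provided that ranks follow risk within groups. This identifies the treatment rate among the needy at any prevalence. It also decides whether unobserved risk factors of *any* strength could explain the allocation. The batch designs for which this works are exactly those with at least two treated and two untreated patients (Theorem 4). Finally, we construct confidence sets whose validity does not depend on the covariates being rich (Theorem 5).

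## 2 RELATED WORK

**Fairness and Causality** Our target is the opportunity rate of Mishler et al. (2021). Rambachan et al. (2022) and Byun et al. (2024) bound such quantities under unobserved confounding. Ji et al. (2023) and Khandamiryan and Semenova (2026) improve inference on covariate-assisted bounds, but leave the identified set unchanged. Work on selective labels narrows the set using decision makers of differing leniency (Lakkaraju et al., 2017; Arnold et al., 2022). Point identification then requires an almost perfectly lenient decision maker or an extrapolation model. The threshold test of Simoiu et al. (2017) uses a parametric law for private risk. We allow one decision maker, a fixed treated fraction and an unrestricted law of private information.

**Identification from Competition** Risk as a function of rank is a marginal treatment response in the sense of Heckman and Vytlacil (2005), usually traced out by an observed instrument. Here the competitors' priorities act as an unobserved instrument. The closest precedents concern matching markets. Sørensen (2007) uses competitors' characteristics to correct for sorting in a parametric model. Diamond and Agarwal (2017) identify additive latent indices from many-to-one matches in a large market. Our batches can have four members, and priority need not be additive. That splits of four observations encode squared distances between distribution functions goes back to Lehmann (1951).

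**Completeness and Bridge Functions** We borrow completeness and bridge functions from work on instruments, measurement error and proxies (Newey and Powell, 2003; Hu and Schennach, 2008; Miao et al., 2018). Products of residuals within a cell are the basis of jackknife instrumental variable methods (Angrist et al., 1999; Bibaut et al., 2024). Our loss in Lemma 2 resembles the Riesz loss of Chernozhukov et al. (2022), but its ideal value is known in advance. This matters because completeness cannot be tested (Canay et al., 2013). We prove uniqueness against all competing models, complete or not, which makes valid and consistent inference possible.

## 3 PRELIMINARIES

**Notation** Covariates $X$ take values in a standard Borel space. The group $G$ is a function of $X$ with finitely many values. Treatment is $T\in\{0,1\}$, and $Y=Y(0)\in\{0,1\}$ indicates an adverse event in the absence of treatment. We write $\mu(X)=E[Y\mid X]$ and $Y_g=Y\,1\{G=g\}$, and assume $E[Y_g]>0$. A batch has $m$ patients, of whom $k\ge1$ are treated and $\ell=m-k\ge1$ are not. Integrals without limits are over $[0,1]$.

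**Assumption 1 (Rationing).** Batches are i.i.d., and each has an unobserved state $\Omega$. Given $\Omega$, the triples $(X_i,Y_i,V_i)$, $i\le m$, are i.i.d. The $k$ patients with the largest unobserved priorities $V_i$ are treated.

Only the order of priorities matters. After breaking ties at random and applying a quantile transform, we take $V_i$ to be uniform on $[0,1]$ given $\Omega$ and call it the *rank*.

A *model* is any distribution satisfying Assumption 1. Confounding is unrestricted: the rank may even determine $Y$. The state allows arbitrary unobserved differences between sites, days and decision makers. The assumption does require that capacity be set before the patients arrive and that each patient be scored separately. If $(m,k)$ varies with the state, one can stratify on it.

A model is *homogeneous* if $\Omega$ is constant. It is *regular* if it is homogeneous and satisfies two conditions. First, $(X,Y)$ given $V=v$ has a density $p(x,y\mid v)$, relative to $P_X$ times counting measure, that is bounded above and away from zero. Second, $f(x\mid v)=\sum_y p(x,y\mid v)$ is Lipschitz in $v$, uniformly in $x$.

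**Availability of Treatment and Outcome Data** We always observe $(X_i,T_i)_{i\le m}$ for $n$ batches. Outcomes come in one of two forms.

- With *selective-label data*, we see $Y_i$ whenever $T_i=0$, and have no historical sample.
- With *pre-availability data*, we see no outcome in any batch, but have $n$ separate i.i.d. draws of $(X,Y)$. This is the setting of Byun et al., with a stable patient population and batch membership recorded.

A quantity is *identified* if it takes the same value in all models that produce the true law of the data. Whenever we impose homogeneity, regularity or completeness, we impose it only on the true model.

## 4 ANALYSIS OF INEQUITY

### 4.1 Equity in Treatment Allocation

**Definition 1.** The treatment rate among the needy in group $g$ is $\tau_g=P(T=1\mid Y=1,G=g)$. The inequity between two groups is $|\tau_g-\tau_{g'}|$.

Let $\rho$ be the $\mathrm{Beta}(\ell,k)$ density. A patient of rank $v$ is treated with probability $w(v)=\int_0^v\rho$, whatever their other attributes. Thus

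$$
\tau_g=\frac{E[w(V)Y_g]}{E[Y_g]}=1-\frac{E[(1-T)Y_g]}{E[Y_g]}. \tag{1}
$$

Selective-label data do not directly give the denominator. Pre-availability data give the denominator but neither numerator.

For a bounded function $a(x,y)$, write $a_i=a(X_i,Y_i)$ and

$$
H_a(u)=E\big[a_1 1\{V_1\le u\}\mid\Omega\big].
$$

This function describes how $a$ is related to the rank. It vanishes at zero and has Lipschitz constant at most $\|a\|_\infty$. Although it is unobserved, pairs of patients reveal its norms.

**Lemma 1.** *Let $\kappa_0=(m-1)/(\ell-1)$ and $\kappa_1=(m-1)/(k-1)$. In every model, $E[a_1(1-T_1)]=E\int H_a\rho$. Moreover,*

$$
\begin{aligned}
A_0(a,b)&:=\kappa_0E[a_1b_2(1-T_1)(1-T_2)]=E\int H_a(u)H_b(u)\frac{\rho(u)}{u}\,du &&\text{if }\ell\ge2,\\
A_1(a)&:=\kappa_1E[a_1a_2T_1T_2]=E\int\big(H_a(1)-H_a(u)\big)^2\frac{\rho(u)}{1-u}\,du &&\text{if }k\ge2.
\end{aligned}
$$

All proofs are in Appendix A.

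### 4.2 Partial Identification under Arbitrary Unmeasured Confounding

We begin with selective-label data. Let $a(X)$ be any model for $Y_g$, with residual $d=Y_g-a(X)$. Define the observable, uncentered residual covariance

$$
S(a)=E[d_1d_2(1-T_1)(1-T_2)].
$$

**Theorem 1 (An observable bound on confounding).** *Let $\ell\ge2$ and $|d|\le B$. In every model, $S(a)\ge0$ and*

$$
\big|E[Y_g]-E[a(X)]\big|\le\left\{\binom{k+2}{2}B^kS(a)\right\}^{1/(k+2)}. \tag{2}
$$

*When $\ell=2$, the constant cannot be improved.*

By (1), this bounds $\tau_g$. The quantity $S(a)$ does the job of a sensitivity parameter, but it is estimated from the data. Unobserved site effects can make the bound looser, but cannot make it invalid.

If $S(a)=0$, then $\tau_g$ is identified. In a homogeneous model this happens when $a$ is a *bridge*, meaning that

$$
E[a(X)\mid V]=E[Y_g\mid V].
$$

Without confounding, the ordinary regression function is a bridge. Under confounding, a bridge is generally a different function, found by minimizing $S$ instead of squared error. The covariates may affect both treatment and outcome directly.

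**Estimation of the Bounds** Fix $B\ge1$, and fit any $\hat a$ with values in $[1-B,B]$ on half of the batches. On the other $n'=\lfloor n/2\rfloor$ batches, estimate $S(\hat a)$, $E[\hat a(X)]$ and $E[(1-T)Y_g]$ by sample means $\hat S$, $\hat M$ and $\hat N$. Put $\epsilon=\sqrt{2\log(6/\alpha)/n'}$. Report all values $1-N/M$ with $0\le N\le M$, $M>0$ and

$$
|N-\hat N|\le\epsilon,\qquad |M-\hat M|\le B\epsilon+\left\{\binom{k+2}{2}B^k(\hat S+B^2\epsilon)_+\right\}^{1/(k+2)}.
$$

**Theorem 2 (Valid and rate-optimal intervals).** *Let $\ell\ge2$ and $0<\alpha<1/3$.*

*(a) The interval covers $\tau_g$ with probability at least $1-\alpha$, in every model and for every $n\ge2$.*

*(b) Suppose the true model is homogeneous, and $\hat a$ minimizes the empirical version of $S$ over a fixed VC-subgraph class of $[1-B,B]$-valued functions that contains a bridge. Then the length is $O_P(n^{-1/(2k+4)})$.*

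*(c) At every regular model there is $c>0$ such that, for large $n$, any interval with property (a) has length at least $cn^{-1/(2k+4)}$ with probability at least $1-3\alpha$.*

### 4.3 Point Identification from Decisions

With pre-availability data there are no residuals to correlate. We instead learn the ranking from the covariates of treated and untreated pairs. Let $k,\ell\ge2$. For $|t|<1$, define

$$
e_t(u)=\frac{2u(1-u)}{1-t(2u-1)},\qquad\text{so that}\qquad \frac1{e_t(u)}=\frac{1+t}{2u}+\frac{1-t}{2(1-u)}. \tag{3}
$$

For a bounded function $a$ of the covariates, define

$$
L_t(a)=\frac{1+t}{2}A_0(a,a)+\frac{1-t}{2}\Big(\sqrt{A_1(a)}+\sqrt{\kappa_1E[a_1a_2]}\Big)^2-2E[a_1(1-T_1)]+\int e_t\rho .
$$

This loss depends only on the covariates and treatments of two patients per batch.

**Lemma 2.** *In every model,*

$$
E\int(H_a-e_t)^2\frac{\rho}{e_t}\le L_t(a), \tag{4}
$$

*with equality if $H_a(1)=0$ almost surely. For every bounded $b(x,y)$,*

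$$
\left|A_0(a,b)-\int E[H_b(u)]\,e_t(u)\frac{\rho(u)}u\,du\right|\le\|b\|_\infty\sqrt{L_t(a)}. \tag{5}
$$

A small loss thus proves that $a(X)$ has a prescribed relation to the rank, although no rank is ever seen. By (5), that function can then be used to measure how any other variable relates to the rank. The following condition ensures that the loss can be made small.

**Definition 2.** The covariates are *complete* if, for every group $g$ and bounded $\chi$, the equation $E[\chi(V)\mid X]=0$ on $\{G=g\}$ implies $\chi(V)=0$ on $\{G=g\}$, almost surely.

Completeness does not require covariates that predict treatment well. For example, it holds when $X$ given $V=v$ has density proportional to $e^{\beta xv}$ on $[0,1]$, for any $\beta\ne0$, by uniqueness of Laplace transforms.

To connect ranks with historical outcomes we need one behavioral assumption.

**Assumption 2 (Triage within groups).** $P(Y=1\mid X,V,\Omega)=r_{G,\Omega}(V)$ for nondecreasing functions $r_{g,\omega}$.

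This holds when the decision maker sees $X$ and any private information, and never places a lower-risk patient ahead of a higher-risk patient *of the same group*. Comparisons across groups may be biased in any way. We call the allocation *need-based* if $r_{g,\omega}$ can be chosen not to depend on $g$. In a homogeneous model we write $r_g$.

**Theorem 3 (Identification under rationing).** *Let $2\le k\le m-2$, and let the true model be homogeneous with complete covariates.*

*(a) Every model with the same law of $(X_1,T_1,X_2,T_2)$ has, in almost every state, the true law of $(X,V)$.*

*(b) With selective-label data, the law of $(X,V,Y)$ is identified, and so is every $\tau_g$. Assumption 2 is not needed.*

*(c) With pre-availability data and under Assumption 2, the law of $(X,V,Y)$ is identified, and so are all $r_g$ and $\tau_g$. Some need-based model produces the data if and only if $r_G(V)=r(V)$ almost surely for a single nondecreasing function $r$.*

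Part (c) answers the defense that doctors knew more than the auditor. If two groups have different risks at the same rank, no private information makes the allocation need-based.

Part (b) also identifies treatment effects. Suppose Assumption 1 includes the treated outcome $Y(1)$, and that it is recorded for treated patients. Reversing the ranks and applying (b) identifies the law of $(X,V,Y(1))$, and hence the average treatment effect. If treatment never harms, it also identifies the treatment rate among those who would benefit,

$$
\frac{E[w(V)\{Y(0)-Y(1)\}\mid G]}{E[Y(0)-Y(1)\mid G]},
$$

whenever the denominator is positive. Byun et al. set this target aside as requiring stronger assumptions than theirs.

Without Assumption 2, pre-availability data still give sharp bounds. Let $q_x$ be the identified quantile function of $V$ given $X=x$.

**Corollary 1.** *Under the conditions of Theorem 3, with pre-availability data and without Assumption 2, the identified set for $\tau_g$ is*

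$$
\left[\frac{E\big[\int_0^{\mu(X)}w(q_X(s))\,ds\mid G=g\big]}{E[\mu(X)\mid G=g]},\ \ \frac{E\big[\int_{1-\mu(X)}^1w(q_X(s))\,ds\mid G=g\big]}{E[\mu(X)\mid G=g]}\right].
$$

*If $0<\mu<1$, it lies strictly inside the assumption-free bounds of Byun et al.*

### 4.4 Necessity of Two Patients on Each Side

One might expect larger batches to make up for having only one dose. They do not.

**Theorem 4 (Non-identification).** *Consider a single group and any regular true model, complete or not.*

*(a) If $\ell=1$, then $\tau$ is not identified from selective-label data.*

*(b) Suppose $k=1$ or $\ell=1$, and the true model satisfies Assumption 2 with $r$ strictly increasing. Then $\tau$ is not identified from pre-availability data, even under Assumption 2.*

Thus the conclusion of Theorem 3(c) holds exactly when $2\le k\le m-2$. The smallest such design has two doses and four patients.

### 4.5 Inference without Completeness

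Because Theorem 3 excludes all competing models, the auditor need not assume its conditions in order to benefit from them.

**Theorem 5.** *Fix $(m,k)$, either form of data, and one of three classes: all models, models satisfying Assumption 2, or need-based models. There is a confidence set for $(\tau_g)_g$ with the following properties.*

*(a) For every $n$ and every true model in the class, it contains the whole identified set with probability at least $1-\alpha$.*

*(b) Almost surely, it is eventually contained in any given neighborhood of the identified set. It is eventually empty if no model in the class produces the law of the data.*

In the settings of Theorem 3(b) and (c), the set shrinks to the truth, and so do the implied intervals for inequity. For the third class, rejecting when the set is empty gives a level-$\alpha$ test of need-based allocation. It is consistent against every data law that such an allocation cannot produce.

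## 5 RESULTS IN TWO SOLVABLE MODELS

### 5.1 Three Patients and One Dose

Let $P(Y=1\mid V)=V$, so that $\tau=1/2$. The event rate among the untreated is $3/8$. A lottery in a population with risk $3/8$ has the same event rate, but has $\tau=1/3$. Pairs tell the two apart: both untreated patients have events with probability $3/20$ under triage and $9/64$ under the lottery.

Now add a binary covariate with $P(X=1\mid V,Y)=V$. Adjusting for $X$ as if there were no confounding gives $\tau\approx0.385$. But $a(X)=X$ is a bridge, so $S(a)=0$, and Theorem 1 proves from the observed law that $\tau=1/2$. Replacing $V$ by $(1+V)/3$ in both probabilities gives a regular model, at which the optimal interval length has order $n^{-1/6}$.

### 5.2 Logit Decisions and Rare Outcomes

Suppose the decisions have the law of two draws without replacement from four patients, with weights $\theta_i=\theta(X_i)$. Within each group, let $\theta(X)$ have infinite, compact support in $(0,\infty)$.

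One model with this law gives patient $i$ an exponential clock of rate $\theta_i$ and treats the earliest two. Its covariates are complete, because a Laplace transform is analytic. By Theorem 3(a), no other law of $(X,V)$ is possible. This parallels the characterization of logit choice by Yellott (1977), without assuming additive errors.

Under Assumption 2, let $\Phi_g$ be the Laplace transform of risk as a function of the clock. Then $\mu(x)=\theta(x)\Phi_g(\theta(x))$, which determines $\Phi_g$. Patient 1 is needy and beats everyone in a set $J$ with probability $\theta_1\Phi_g(\theta_1+\sum_{j\in J}\theta_j)$. Treatment means beating at least two of three rivals, so

$$
P(T_1=1,Y_1=1\mid X_1,\dots,X_4)=\theta_1\Big\{\sum_{2\le i<j\le4}\Phi_g(\theta_1+\theta_i+\theta_j)-2\Phi_g(\theta_1+\dots+\theta_4)\Big\}.
$$

For example, if $\mu=\delta\theta/(\theta+\lambda_g)$ with $0<\delta\le1$ and $\lambda_g>0$, then $\Phi_g(s)=\delta/(s+\lambda_g)$. The rate $\tau_g$ does not depend on $\delta$, and a need-based explanation exists exactly when the $\lambda_g$ agree. For small $\delta$, the assumption-free bounds of Byun et al. are $[0,1]$.

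## 6 DISCUSSION

Under rationing, private information leaves a trace in who is treated together and who is left out together. That trace can bound confounding bias, recover the distribution of the hidden ranking, and turn a pre-availability audit into a point-identified one. Agencies that allocate scarce resources should therefore record who competed with whom.

The results have limits. Assumption 1 excludes quotas, context effects and capacity that responds to the individual patients present. We do not claim that it describes Paxlovid prescribing, and we have not reanalyzed that cohort. Estimation is slow, especially for large $k$ or rare outcomes, and Theorem 2 shows that a slow rate is unavoidable with selective labels. For pre-availability data we prove consistency but no rate, and we give no efficient algorithm for the set in Theorem 5.

## A Additional Proofs & Statements

### A.1 Proof of Lemma 1

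The ranks of the other patients are i.i.d. uniform, independently of $\Omega$ and of the patients under consideration. Each event in the lemma is determined by one of their order statistics.

- Patient 1 is untreated exactly when $V_1$ is below the $k$th largest of the other $m-1$ ranks. This order statistic has density $\rho$, which also gives the formula for $w$.
- Patients 1 and 2 are both untreated exactly when both ranks are below the $k$th largest of the other $m-2$. This has the $\mathrm{Beta}(\ell-1,k)$ density $\rho(u)/(\kappa_0u)$.
- Both are treated exactly when both ranks are above the $\ell$th smallest of the other $m-2$. This has the $\mathrm{Beta}(\ell,k-1)$ density $\rho(u)/\{\kappa_1(1-u)\}$.

Condition on $\Omega$ and the order statistic, and use the independence of patients 1 and 2. ∎

### A.2 Proof of Theorem 1

Let $W$ be the $k$th smallest of $m-2$ independent uniforms, independent of $\Omega$. Lemma 1 gives

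$$
S(a)=E[H_d(1-W)^2]\ge0.
$$

Since $m-2\ge k$, we have $P(W\le s)\ge s^k$. Fix $\Omega$ and set $z=|H_d(1)|/B\le1$. The Lipschitz property gives $|H_d(1-s)|\ge B(z-s)_+$. Hence

$$
E[H_d(1-W)^2\mid\Omega]\ge B^2\int_0^z2(z-s)P(W\le s)\,ds\ge\frac{|H_d(1)|^{k+2}}{\binom{k+2}2B^k}.
$$

Take expectations and apply Jensen's inequality. Since $E[H_d(1)]=E[d]$, this proves (2).

When $\ell=2$, every step is an equality for a single group with $a=0$, $B=1$ and $Y=1\{V>1-z\}$. ∎

### A.3 Proof of Theorem 2

**(a)** Condition on $\hat a$. The three per-batch statistics are bounded in absolute value by $B^2$, $B$ and $1$. By Hoeffding's inequality, with probability at least $1-\alpha$ their means are within $B^2\epsilon$, $B\epsilon$ and $\epsilon$ of their expectations. Now apply (1) and (2).

**(b)** The functions $d_1d_2(1-T_1)(1-T_2)$ form a bounded class with polynomial uniform covering numbers. Their empirical means therefore converge uniformly at rate $O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). A bridge has $S=0$, so $S(\hat a)$ and $\hat S$ are $O_P(n^{-1/2})$. The claim follows because $E[Y_g]>0$.

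**(c)** Let $\psi(s)=c_0(1-s)_+\{k-(k+2)s\}$ for $s\ge0$. Then $\psi(0)>0$ and

$$
\int\psi(s)s^{k-1}\,ds=0. \tag{6}
$$

For $0<\eta<1$, put $\Delta(u)=\eta\,\psi((1-u)/\eta)$ and

$$
\tilde p(x,y\mid v)=p(x,y\mid v)+(2y-1)1\{G(x)=g\}\Delta'(v).
$$

For a small fixed $c_0>0$, this defines a homogeneous model with the same law of $(X,V)$. It increases $E[Y_g]$ by $P(G=g)\psi(0)\eta$.

Consider a batch in which patients $1,\dots,k$ are treated; the other cases are symmetric. Integrating over the lowest treated rank, its density is

$$
\int\zeta(u)\prod_{j>k}P_j(u)\,du,
$$

where

$$
P_j(u)=\int_0^up(x_j,y_j\mid v)\,dv,\qquad \zeta(u)=-\frac{d}{du}\prod_{i\le k}\int_u^1f(x_i\mid v)\,dv.
$$

By regularity, this density is bounded away from zero. Also, uniformly in the observations,

$$
\zeta(u)=k(1-u)^{k-1}\prod_{i\le k}f(x_i\mid1)+O((1-u)^k),\qquad P_j(u)=P_j(1)+O(1-u).
$$

The perturbation leaves $\zeta$ unchanged and adds $0$ or $\pm\Delta$ to each $P_j$. The function $\Delta$ is $O(\eta)$ and is supported on $[1-\eta,1]$. In each term linear in $\Delta$, the leading part vanishes by (6), leaving $O(\eta^{k+2})$. Every term with two or more factors of $\Delta$ is also $O(\eta^{k+2})$.

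The $\chi^2$ divergence for one batch is therefore $O(\eta^{2k+4})$. Taking $\eta$ to be a small multiple of $n^{-1/(2k+4)}$ makes the total variation distance between the two samples at most $\alpha$.

The positive observable quantity $E[(1-T)Y_g]$ changes by only $O(\eta^{k+2})$. By (1), the two values of $\tau_g$ differ by at least a constant times $\eta$. Under the true model, any valid interval contains both with probability at least $1-3\alpha$. ∎

### A.4 Proof of Lemma 2

Conditional independence gives $E[a_1a_2]=E[H_a(1)^2]$. Also $\int\rho/(1-u)=\kappa_1$. By Lemma 1 and Minkowski's inequality,

$$
\Big(E\int H_a^2\frac{\rho}{1-u}\Big)^{1/2}\le\sqrt{A_1(a)}+\sqrt{\kappa_1E[a_1a_2]},
$$

with equality if $H_a(1)=0$. Expanding the square and using (3),

$$
E\int(H_a-e_t)^2\frac\rho{e_t}=\frac{1+t}2E\int H_a^2\frac\rho u+\frac{1-t}2E\int H_a^2\frac\rho{1-u}-2E\int H_a\rho+\int e_t\rho .
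$$

This proves (4).

Since $|H_b(u)|\le u\|b\|_\infty$, the left side of (5) is at most $\|b\|_\infty E\int|H_a-e_t|\rho$. Now apply Cauchy–Schwarz and (4), using $e_t\le1$ and $\int\rho=1$. ∎

### A.5 Proof of Theorem 3 and Corollary 1

**Step 1: the loss can be driven to zero.** If a bounded $\chi$ is orthogonal to every function $v\mapsto E[a(X)\mid V=v]$ with $a$ bounded, then $E[\chi(V)\mid X]=0$. Completeness gives $\chi=0$. By the Hahn–Banach theorem, these functions are dense in $L^1[0,1]$.

Fix $|t|<1$, and choose bounded $a^{(j)}$ with $E[a^{(j)}(X)\mid V=\cdot]\to e_t'$ in $L^1$. Since $e_t(0)=e_t(1)=0$, their means tend to zero, so we may center them. In the true model we then have $H_{a^{(j)}}(1)=0$ and $H_{a^{(j)}}\to e_t$ uniformly. The weight $\rho/e_t$ is bounded because $k,\ell\ge2$. The equality case of (4) gives $L_t(a^{(j)})\to0$.

**Step 2: every competing model agrees on average.** Take any model with the same law of $(X_1,T_1,X_2,T_2)$, and mark its quantities with a tilde. It has the same losses $L_t$. Let $b$ be bounded and such that $A_0(a,b)$ agrees in the two models for all bounded $a(x)$. This holds for every $b(x)$. If the models produce the same selective-label data, it also holds for every $b(x,y)$, because $A_0$ involves only untreated patients.

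Put $D=H_b-E[\tilde H_b]$. Apply (5) in both models with $a=a^{(j)}$, and let $j\to\infty$. We obtain

$$
\int\frac{D(u)(1-u)\rho(u)}{1-t(2u-1)}\,du=0\qquad\text{for all }|t|<1.
$$

Expanding in powers of $t$ shows that $D(u)(1-u)\rho(u)$ is orthogonal to every polynomial. By the Weierstrass theorem and continuity, $D=0$ on $[0,1]$.

Thus $E[b(X,Y)1\{V\le u\}]$ agrees in the two models for every admissible $b$ and every $u$. Together with (1), this proves (b).

**Step 3: agreement in each state.** For $b=b(x)$, the value $A_0(b,b)$ also agrees. Since $E[\tilde H_b]=H_b$,

$$
E\int(\tilde H_b-H_b)^2\frac\rho u=E\int\tilde H_b^2\frac\rho u-\int H_b^2\frac\rho u=0 .
$$

Apply this to the indicators of a countable algebra generating the covariate $\sigma$-field. Continuity in $u$ gives (a).

**Step 4: risk at each rank.** Let the competing model satisfy Assumption 2 and produce the same pre-availability data. By (a), $(X,V)$ is independent of its state and has the true law. Its risk given $(X,V)$ is therefore $\tilde r_G(V)$, where $\tilde r_g=E[\tilde r_{g,\Omega}]$. Hence

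$$
E[\tilde r_G(V)\mid X]=\mu(X)=E[r_G(V)\mid X].
$$

Completeness gives $\tilde r_G(V)=r_G(V)$ almost surely, which identifies the law of $(X,V,Y)$.

If the competing model is need-based, then $\tilde r_g$ is one nondecreasing function for all $g$. Conversely, if $r_G(V)=r(V)$ for such a function, the true model is itself need-based. This proves (c).

**Corollary 1.** The laws of $(X,V)$ and $(X,Y)$ are identified, and every coupling of them over $X$ defines a homogeneous model with the same data. Since $w$ is increasing, $E[w(V)Y\mid X]$ is smallest when the needy occupy the lowest $\mu(X)$ fraction of ranks, and largest when they occupy the highest. Mixing these couplings gives every intermediate value.

Finally, $0<w(V)<1$ almost surely. If $0<\mu<1$, all four values of $(T,Y)$ therefore have positive probability given $X$. The bounds of Byun et al. average the conditional Fréchet bounds, and attaining either of those requires one of the four probabilities to vanish. ∎

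### A.6 Proof of Theorem 4

**Folding the ranks.** First suppose that only the highest-ranked patient is selected. Put $\bar f(x\mid v)=v^{-1}\int_0^vf(x\mid s)\,ds$. By regularity, $f-\bar f=O(v)$ uniformly in $x$.

Choose $I=[v_0,v_1]$ with $v_1^m=2v_0^m$ and $v_1$ small. Split it into consecutive intervals $I_1,I_2,I_3$ of equal length in the coordinate $u^m$. Let $\sigma$ be the identity outside $I$. On $I_1,I_2,I_3$, let $\sigma(u)^m$ be linear in $u^m$ with slopes $3,-3,3$, mapping each piece onto $I$. Then $\sigma$ is continuous. The three preimages $u_1<u_2<u_3$ of an interior point $v$ of $I$ satisfy

$$
u_1<v,\qquad u_1^m-u_2^m+u_3^m=v^m. \tag{7}
$$

Define

$$
\tilde f(x\mid u)=\frac{d}{du}\big\{u\bar f(x\mid\sigma(u))\big\}=\bar f(x\mid\sigma)+\frac{u\sigma'}{\sigma}(f-\bar f)(x\mid\sigma).
$$

On $I$ we have $u\sigma'/\sigma=\pm3(u/\sigma)^m$, which is at most $6$ in absolute value. So $\tilde f$ is bounded away from zero when $v_1$ is small. It integrates to one in $x$ against $P_X$, and also in $u$. It is thus a joint density for $(X,V)$ with the correct marginals.

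For every bounded $\chi$ and every $x$,

$$
\int\chi(\sigma(u))\tilde f(x\mid u)u^{m-1}\,du=\int\chi(v)f(x\mid v)v^{m-1}\,dv. \tag{8}
$$

Indeed, on each branch $u^{m-1}|du|=v^{m-1}|dv|/3$. By (7), the average of $\tilde f$ over the three preimages of $v$ is $\bar f+(f-\bar f)=f$.

Under $\tilde f$, the density of the covariates together with the event that patient 1 is selected is

$$
\int\tilde f(x_1\mid u)\,u^{m-1}\prod_{j\ge2}\bar f(x_j\mid\sigma(u))\,du.
$$

By (8), this equals its true value. The law of the decisions is unchanged.

**(a)** Reverse the ranks, so that the selected patient is the single untreated one, whose outcome is seen. For small $\delta$ of either sign, define the positive density

$$
\tilde p(x,y\mid u)=\tilde f(x\mid u)\frac{p(x,y\mid\sigma(u))}{f(x\mid\sigma(u))}+\delta(2y-1)\{1_{I_1}(u)-1_{I_3}(u)\}.
$$

By (8), the first term reproduces the law of the data. The second contributes nothing to that law, because $\int\chi(\sigma)u^{m-1}(1_{I_1}-1_{I_3})\,du=0$ for every bounded $\chi$.

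However, $E[Y]$ is affine in $\delta$ with slope $|I_1|-|I_3|>0$. Since $E[(1-T)Y]>0$ is fixed, $\tau$ varies with $\delta$.

**(b)** Let $k=1$. Write $r(v)=r_*-\nu((v,1))$ almost everywhere, where $r_*=r(1-)$ and $\nu$ is a positive measure on $(0,1)$. Then

$$
\mu(x)=r_*-\int v\bar f(x\mid v)\,\nu(dv),\qquad E[TY]=\frac{r_*}{m}-\frac1m\int v^m\,\nu(dv).
$$

Let $u(v)$ be the smallest preimage of $v$ under $\sigma$. Let $\tilde\nu$ be the image under $u(\cdot)$ of the measure $\{v/u(v)\}\nu(dv)$, and put $\tilde r(s)=r_*-\tilde\nu((s,1))$. This function is nondecreasing and lies between $r(0+)-\nu(I)$ and $r_*$. Regularity gives $r(0+)>0$, so $\tilde r$ takes values in $[0,1]$ when $v_1$ is small.

The homogeneous model $(\tilde f,\tilde r)$ satisfies Assumption 2. Its baseline risk is

$$
r_*-\int u(v)\bar f(x\mid v)\frac{v}{u(v)}\,\nu(dv)=\mu(x),
$$

so it produces the true data. Its value of $E[TY]$ is

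$$
\frac{r_*}{m}-\frac1m\int v\,u(v)^{m-1}\,\nu(dv).
$$

This strictly exceeds the true value, because $u(v)\le v$ everywhere, with strict inequality inside $I$, where $\nu$ has positive mass. Since $E[Y]$ is unchanged, $\tau$ differs.

For $\ell=1$, apply the same construction to $(1-V,1-T,1-Y)$. It changes $E[(1-T)(1-Y)]$ while fixing both marginals, so it changes $E[TY]$. ∎

### A.7 Proof of Theorem 5

Embed the covariate space as a Borel subset of a disjoint union of copies of $[0,1]$, one per group. Let $\mathcal K$ be the set of laws of $(X,V,Y)$ on the resulting compact space under which $V$ is uniform. It is weakly compact.

The subsets of $\mathcal K$ defined by triage and by need-based allocation are closed. To see this, let $Q_j\to Q$ have monotone risk curves $r_{g,j}$. By Helly's theorem, along a subsequence they converge pointwise to monotone curves $r_g$. The rank is uniform under every $Q_j$, and each $r_g$ is continuous almost everywhere. For continuous $h$, the identity $E_{Q_j}[h(X,V)\{Y-r_{G,j}(V)\}]=0$ therefore passes to the limit.

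A model in any of the three classes is a probability measure $\Lambda$ on the corresponding compact set, so each class is weakly compact. Let $O$ be one observed batch, together with one historical draw if there are pre-availability data. Treatment is a continuous function of the ranks except at ties, which have probability zero. Hence the law of $O$ is continuous in $\Lambda$. So are $E[w(V)Y_g]$ and $E[Y_g]$.

Choose continuous functions $h_1,h_2,\dots$ of $O$, bounded by one, whose expectations determine its law. Retain each $\Lambda$ in the class for which all $E_\Lambda[Y_g]>0$ and

$$
\Big|\frac1n\sum_{i=1}^nh_j(O_i)-E_\Lambda[h_j(O)]\Big|\le\sqrt{\frac{2\log(2n/\alpha)}n}\qquad\text{for all }j\le n.
$$

Report the values of $(\tau_g)_g$ over the retained models. Hoeffding's inequality and a union bound give (a).

For (b), work on the probability-one event that every sample mean converges. Any sequence of retained models with $n\to\infty$ has a convergent subsequence, and its limit produces the true law of $O$. In particular, the limit is carried by the original covariate space. If no model in the class produces that law, nothing is retained for large $n$.

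Otherwise, each limit has $E[Y_g]>0$. With pre-availability data this quantity is observed, and with selective labels it is at least the observed value $E[(1-T)Y_g]>0$. By (1), the rates along the subsequence converge to a point of the identified set. This proves (b). ∎
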